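\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hP}{\hat{P}}
\newcommand{\fu}{\overline{f}}
\newcommand{\fl}{\underline{f}}

\title{Solving Ergodic Stochastic Games with Nearly Optimal Query Complexity for Every Hitting Time Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
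\maketitle

\begin{abstract}
In 2019, Akian, Gaubert, Qu and Saadi gave a sublinear algorithm for mean payoff Markov decision processes and perfect information zero-sum stochastic games in which one state is reached under all policies. Their bounds are polynomial in the largest hitting time of this state. We replace this maximum by an order statistic and an average. Consider a game with $n$ states, $|E|$ state-action triples, rewards in $[-1,1]$ and sorted hitting times $\varphi_{(1)}\geq\dots\geq\varphi_{(n)}$, and put $D=\min_k(k+\varphi_{(k+1)}/\epsilon^2)$. We compute the mean payoff, the bias and policies of both players to accuracy $\epsilon$ with $\tO(|E|D)$ queries, in time $\tO(|E|(D+\bar H\sqrt D))$, where $\bar H$ is the average hitting time. A query either samples a transition or reads one transition probability. We prove a matching query lower bound for every profile of hitting times. On some classes of games the optimal time is $\tilde\Theta(|E|\sqrt n)$, whereas every algorithm limited to one kind of query needs $\Omega(|E|n)$. The method finds the slow states, reads their columns, samples the other columns, and solves the resulting sparse game by a randomly quantized value iteration.
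\end{abstract}

\section{Introduction}

{\bf Context.}
A stochastic game with $n$ states and a set $E$ of state-action triples has $n|E|$ transition probabilities. Sampling makes it possible to solve some games without reading them all, as Sidford, Wang, Wu and Ye showed for discounted Markov decision processes (MDPs) with their variance reduced value iteration~\cite{swwy}. Akian, Gaubert, Qu and Saadi~\cite{agqs} treated two-player mean payoff games with perfect information. They assume that a state $c$ is reached in expected time at most $H$, from every state and under all policies. For rewards bounded by $R$, they approximate the mean payoff within $\epsilon$ and the bias within $5H\epsilon$, in time
\begin{align}
&\tO\big(|E|(n+H^5)\big) &&\text{by \cite[Thm.~7]{agqs}},\label{e-old1}\\
&\tO\big(|E|(H^4R^2/\epsilon^2+H^6)\big) &&\text{by \cite[Thm.~8]{agqs}}.\label{e-old2}
\end{align}
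The first algorithm both reads and samples the transition probabilities. The second only samples them.

The exponents have since been made optimal for MDPs accessed by sampling, as we recall below. The parameter, however, is still a worst case over the states. A single state with hitting time $n$ can make all these bounds as large as the input.

{\bf Contribution.}
We work under the assumption of~\cite{agqs}, with the same two kinds of access, and determine how the query complexity depends on the whole list of hitting times. Let $\varphi_{(1)}\geq\dots\geq\varphi_{(n)}$ be the maximal hitting times of $c$ from the different states, let $\varphi_{(n+1)}=0$, and set
\begin{equation}\label{e-D}
D:=\min_{0\leq k\leq n}\Big(k+\varphi_{(k+1)}\frac{R^2}{\epsilon^2}\Big).
\end{equation}
Thus the $k$ slowest states can be disregarded at an additive cost $k$, and $D\leq\min(n,HR^2/\epsilon^2)$. Let $\bar H\leq H$ be the hitting time averaged over $E$.

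Our main result, Theorem~\ref{t-main}, solves the game with $\tO(|E|D)$ queries in time
\begin{equation}\label{e-new}
\tO\big(|E|(D+\bar H\sqrt D)\big).
\end{equation}
The bound $H$ now enters only through its logarithm. The algorithm is not given $D$, $\bar H$ or the slow states, and it also returns $\epsilon$-optimal policies. Theorem~\ref{t-lower} shows that $\Omega(|E|D)$ queries are necessary for every prescribed profile, even for one player. The running time matches this bound when $\bar H^2\leq D$. We do not prove that the second term of~\eqref{e-new} is necessary otherwise.

If the hitting times are bounded on average, \eqref{e-new} is $\tO(|E|\sqrt nR/\epsilon)$, although $H$ may be of order $n$. The two kinds of access must be combined to achieve this (Corollary~\ref{c-sep}). With only one kind, we still improve~\eqref{e-old1} to $\tO(|E|(n+\bar H\sqrt n))$, and~\eqref{e-old2} to $\tO(|E|(HR^2/\epsilon^2+\bar H\sqrt HR/\epsilon))$.

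There are three steps. First, we show that once the columns of the slow states are read exactly, the sampling error is governed by the other states alone. Second, we solve the resulting sparse game by an asynchronous iteration in which each triple is charged for its own hitting time. Third, we find the slow states. This last step is delicate, because a state may be slow only through a transition too rare to be sampled. We proceed from the slowest states downwards, using capped hitting times.

{\bf Comparison with other approaches.}
For weakly communicating MDPs with rewards in $[0,1]$ and bias span $B\geq1$, the sample complexity is $\tilde\Theta(|E|B/\epsilon^2)$~\cite{wwy,zc24}. Zurek and Chen recently found the sharp logarithmic factor for nonadaptive sampling~\cite{zc26a}, and they studied the estimation of the bias in~\cite{zc26b}. Chen, Lu and Zhang attained the optimal rate by a value iteration with small memory~\cite{clz}. These results need no renewal state, and $B$ can be much smaller than $H$, so we do not improve them on every MDP. But they concern one player, and $B$ can be of order $H$ because of one state. Section~\ref{s-ex} gives games on which these bounds exceed ours by a factor of about $\sqrt n$, and shows that no sampling algorithm can close this gap.

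Discounted two-player games were solved with nearly optimal sample size, at small accuracies, in~\cite{swyy}. For explicitly given MDPs with discount factor $\gamma$, the work of Jin, Karmarkar, Sidford and Wang~\cite{jksw24,jksw25} yields the time $\tO(|E|(n+\sqrt n/(1-\gamma)))$, see~\cite{gst}. Our high precision bound has the same form, for two players and with an average in place of the horizon. The quasipolynomial algorithm announced in~\cite{oai} needs no recurrence assumption, but it is not sublinear.

Several ideas come from elsewhere. Deleting the column of $c$ is the deflation of~\cite{ag13,agqs}. We combine it with a search on the mean payoff, in the spirit of~\cite{bertsekas}, rather than with an h-transform. Our concave change of variable is a truncated form of the total variance argument of~\cite{azar}; a related variance correction appears in~\cite{clz}. The decoupling in Theorem~\ref{t-sketch} adapts the absorbing state argument of~\cite{aky}. Our iteration combines the lifting scheme for energy games~\cite{brim} with the square root saving known from randomized distributed counting~\cite{hyz}. Exact computation has been mixed with sampling to estimate transition probabilities of Markov chains~\cite{bl}, and the two kinds of queries have been studied together in distribution testing~\cite{cr}.

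Section~\ref{s-op} sets up the problem. Section~\ref{s-sketch} reduces a game to a sparse one, and Section~\ref{s-lift} presents the quantized iteration. The upper bounds are proved in Section~\ref{s-erg} and the lower bound in Section~\ref{s-lower}. Section~\ref{s-ex} contains examples.

\section{Dynamic programming operators}\label{s-op}

\subsection{Shapley operators of perfect information games}

The state space is $S=[n]:=\{1,\dots,n\}$. In state $i$, player MIN picks $a$ in a finite set $A_i$. Then player MAX, who knows $a$, picks $b$ in a finite set $B_{i,a}$. Let $E_i$ be the set of these triples $e=(i,a,b)$, and $E=\bigcup_iE_i$. Under $e$, MIN pays $r_e\in[-R,R]$ to MAX, and the next state has law $P_e$, a row of the stochastic matrix $P\in\R^{E\times S}$.

Inequalities, absolute values and scalar functions apply to vectors entrywise, and $\one$ is the all-ones vector. For $z\in\R^E$, put
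\[
\val_i(z):=\min_{a\in A_i}\max_{b\in B_{i,a}}z_{(i,a,b)}.
\]
This map is monotone, and $\val_i(f(z))=f(\val_i(z))$ for every nondecreasing $f:\R\to\R$. In particular it is nonexpansive in the sup-norm. The Shapley operator is $T(v)=\val(r+Pv)$.

A policy of MIN is a map $i\mapsto\sigma(i)\in A_i$, and a policy of MAX is a map $(i,a)\mapsto\tau(i,a)\in B_{i,a}$. They are \emph{greedy} for $z$ if they attain all the minima and maxima in $\val(z)$.

\subsection{Mean payoff problem}

Given $c\in S$, let $\varphi_i$ be the maximum, over pairs of policies, of the expectation of the first time $k\geq1$ at which the play started from $i$ is in $c$. The following assumption, taken from~\cite{agqs}, is in force throughout.

\begin{assumption}
A state $c$ and an integer $H$ such that $\|\varphi\|_\infty\leq H$ are given.
\end{assumption}

For $x\in\R^n$, let $x^\circ$ be $x$ with its entry $c$ replaced by $0$. By~\cite[Lem.~2]{agqs},
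\begin{equation}\label{e-phi}
\varphi_i=\max_{e\in E_i}\varphi_e,\quad\text{where }\varphi_e:=1+P_e\varphi^\circ .
\end{equation}
The average hitting time is $\bar H:=|E|^{-1}\sum_{e\in E}\varphi_e$.

We want to approximate the solution $(\eta^\star,v^\star)$ of
\begin{equation}\label{e-erg}
\eta\one+v=T(v),\qquad v_c=0,
\end{equation}
which exists and is unique by Lemma~\ref{l-comp} below. Here $\eta^\star$ is the mean payoff and $v^\star$ is the bias. A policy $\sigma$ is \emph{$\epsilon$-optimal} if, from every state and against every strategy of MAX, the upper limit of the expected average payment is at most $\eta^\star+\epsilon$. By summing along the play, this holds as soon as some $u\in\R^n$ satisfies
\begin{equation}\label{e-cert}
r_e+P_eu\leq u_i+\eta^\star+\epsilon\quad\text{for all }e=(i,\sigma(i),b).
\end{equation}
The definition and the criterion for MAX are symmetric.

The rewards are known, and $P$ is accessed through \emph{queries}. An \emph{entry query} returns $P_{ej}$ for a chosen pair $(e,j)$. A \emph{sample query} returns an independent state of law $P_e$ for a chosen $e$. Queries, arithmetic operations and uniform random numbers have unit cost. We take $0<\epsilon\leq R$ and a failure probability $\delta\in(0,1/2)$. The notation $\tO$ hides powers of $\log(|E|HR/(\epsilon\delta))$.

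Dividing $r$ and $\epsilon$ by $2R$, \emph{we assume $R=1/2$ in all the lemmas, algorithms and proofs up to the end of Section~\ref{s-erg}.}

\subsection{Deflated operators}

\begin{definition}
A vector $\psi\geq0$ is a \emph{Lyapunov vector} of a stochastic matrix $Q\in\R^{E\times S}$ if $\psi_i\geq1+Q_e\psi^\circ$ for all $i\in S$ and $e\in E_i$.
\end{definition}

By~\eqref{e-phi}, $\varphi$ is a Lyapunov vector of $P$. The next lemma collects standard facts.

\begin{lemma}\label{l-comp}
Let $\psi$ be a Lyapunov vector of $Q$, and let $G(x):=\val(r+Qx^\circ)$.
\begin{enumerate}
\item If $|x-y|\leq\beta\psi$, then $|G(x)-G(y)|\leq\beta(\psi-\one)$.
\item For each $\lambda\in\R$, the map $G-\lambda\one$ has a unique fixed point $x(\lambda)$. If $G(u)\leq u+\lambda\one$, then $x(\lambda)\leq u$. The same holds with both inequalities reversed.
\item For $s\geq0$, we have $s\one\leq x(\lambda-s)-x(\lambda)\leq s\psi$.
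\item The system $\eta\one+v=\val(r+Qv)$, $v_c=0$, has a unique solution: $\eta$ is the zero of $\lambda\mapsto x_c(\lambda)$, and $v=x(\eta)$. Moreover $|\eta|\leq1/2$, and $|x(\lambda)|\leq\psi$ whenever $|\lambda|\leq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in E_i$ we have $|Q_e(x-y)^\circ|\leq\beta(\psi_i-1)$, which gives 1). So $G$ is a monotone contraction for the norm $\max_i|x_i|/\psi_i$, and iterating $G-\lambda\one$ from $u$ gives 2).

By 1), the vector $u=x(\lambda)+s\psi$ satisfies $G(u)\leq u+(\lambda-s)\one$, so $x(\lambda-s)\leq u$. Item 2) also gives $x(\lambda-s)\geq x(\lambda)$. Applying $G-(\lambda-s)\one$ to this inequality completes 3).

The system in 4) says that $v=x(\eta)$ and $x_c(\eta)=0$. By 3), $x_c$ is continuous and strictly decreasing. Since $|G(0)|\leq\one/2$, we have $x(1/2)\leq0\leq x(-1/2)$. Together with 3), this proves 4).
\end{proof}

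\section{Reduction from a mean payoff problem to a sparse one}\label{s-sketch}

\subsection{Sketches and a concave change of variable}

\begin{definition}
Let $J\subset S\setminus\{c\}$ and let $N\geq0$ be an integer. A \emph{$(J,N)$-sketch} of $P$ is the random stochastic matrix $\hP$ whose rows are built independently as follows. Read $P_{ej}$ and set $\hP_{ej}=P_{ej}$ for $j\in J$. Draw $N$ samples from $P_e$ and discard those in $J$. Share the mass $m_e:=1-\sum_{j\in J}P_{ej}$ equally among the remaining samples, or put it on $c$ if none remains.
\end{definition}

Each row has at most $d=|J|+N+1$ nonzero entries, and the sketch is built in time $\tO(|E|d)$. If $J=S\setminus\{c\}$, then $\hP=P$.

For a \emph{scale} $t>0$ and $|\theta|\leq1/4$, define the Huber function $g$ and the change of variable $f_\theta$ by
\[
g(s)=\begin{cases}s^2/(2t),&|s|\leq t,\\ |s|-t/2,&|s|>t,\end{cases}
\quad f_\theta(s)=s-\theta g(s).
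\]
The function $g$ is nonnegative, convex and $1$-Lipschitz. The function $f_\theta$ is increasing and $2$-Lipschitz, and $f_\theta(0)=0$. Its curvature on $[-t,t]$ will absorb the sampling error. It is affine on either side of this interval, so large entries in $J$ do no harm.

\begin{lemma}\label{l-row}
Let $0<\theta\leq1/4$ and $L\geq1$, and let $\hP$ be a $(J,N)$-sketch with $N\geq32tL/\theta^2$. Fix $e\in E$ and $y\in\R^n$ with $|y_j|\leq t$ for all $j\notin J$. With probability at least $1-9\exp(-L)$,
\begin{equation}\label{e-row}
\begin{aligned}
Q_ef_\theta(y)&\leq f_\theta(Q'_ey)+\theta,\\
Q_ef_{-\theta}(y)&\geq f_{-\theta}(Q'_ey)-\theta
\end{aligned}
\end{equation}
hold both for $(Q,Q')=(\hP,P)$ and for $(Q,Q')=(P,\hP)$. If $\hP_e=P_e$, they hold whatever $N$ is.
\end{lemma}

\begin{proof}
The last claim is Jensen's inequality, so assume $m:=m_e>0$. Let $\pi$ be $P_e$ conditioned on $S\setminus J$, and put $V=m\Var_\pi(y)/(2t)$. As $g$ is quadratic on $[-t,t]$ and convex,
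\[
P_eg(y)=\sum_{j\in J}P_{ej}g(y_j)+mg(\pi y)+V\geq g(P_ey)+V .
\]
Hence
\begin{equation}\label{e-gap}
\begin{aligned}
P_ef_\theta(y)&\leq f_\theta(P_ey)-\theta V,\\
P_ef_{-\theta}(y)&\geq f_{-\theta}(P_ey)+\theta V.
\end{aligned}
\end{equation}
Let $u$ be one of $f_\theta(y)$, $f_{-\theta}(y)$ and $2y$. We claim that, with probability at least $1-3\exp(-L)$,
\begin{equation}\label{e-dev}
|(\hP_e-P_e)u|\leq\theta V+\theta .
\end{equation}
Outside $J$, the entries of $u$ lie in an interval of length $4t$, and $\Var_\pi(u)\leq4\Var_\pi(y)=8tV/m$. If $mN<8L$, the left side of~\eqref{e-dev} is at most $4tm\leq\theta^2$.

Otherwise, by Chernoff's bound, the number $N'$ of retained samples is at least $mN/2$, except with probability $\exp(-L)$. Given $N'$, these samples are independent with law $\pi$. By Bernstein's inequality, except with probability $2\exp(-L)$, the left side of~\eqref{e-dev} is then at most
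\[
m\Big(\sqrt{\frac{16tVL}{mN'}}+\frac{8tL}{3N'}\Big)
\leq\theta\sqrt V+\frac{\theta^2}{6}.
\]
Since $\sqrt V\leq V+1/4$, the claim follows.

For $(Q,Q')=(\hP,P)$, combine~\eqref{e-gap} with~\eqref{e-dev} for $u=f_{\pm\theta}(y)$. For $(Q,Q')=(P,\hP)$, combine~\eqref{e-gap} with the bound $|f_{\pm\theta}(P_ey)-f_{\pm\theta}(\hP_ey)|\leq\theta V+\theta$, which follows from~\eqref{e-dev} for $u=2y$.
\end{proof}

For hitting times, a constant factor is enough. Put $\fu=2f_{1/4}$ and $\fl=\frac23f_{-1/4}$. For $s\geq0$, the slope of $\fu$ is in $[3/2,2]$ and that of $\fl$ is in $[2/3,5/6]$, so
\begin{equation}\label{e-ff}
\tfrac23s\leq\fl(s)\leq s\leq\fu(s)\leq2s .
\end{equation}

\begin{lemma}\label{l-time}
Let $N\geq512tL$, and fix $y\geq0$ with $y_j\leq t$ for $j\notin J\cup\{c\}$. With probability at least $1-9|E|\exp(-L)$, for all $e\in E$,
\begin{align*}
1+\hP_e\fu(y)^\circ&\leq\fu(1+P_ey^\circ),\\
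1+\hP_e\fl(y)^\circ&\geq\fl(1+P_ey^\circ).
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l-row} to $y^\circ$ with $\theta=1/4$, and put $s=P_ey^\circ$. The first left side is at most $\fu(s)+3/2\leq\fu(1+s)$. The second is at least $\fl(s)+5/6\geq\fl(1+s)$.
\end{proof}

\subsection{Correspondence between a game and its sketch}

\begin{theorem}\label{t-sketch}
Let $R=1/2$, $t\geq1$, $0<\theta\leq1/4$ and $L\geq1$. Suppose that
\begin{equation}\label{e-cover}
\varphi_j\leq t\quad\text{for all }j\notin J\cup\{c\},
\end{equation}
and let $\hP$ be a $(J,N)$-sketch with $N\geq64tL/\theta^2$. The following assertions hold with probability at least $1-252H^3\theta^{-2}|E|\exp(-L)$.
\begin{enumerate}
\item $\hP$ has a Lyapunov vector $\psi\leq2\varphi$ with $1+\hP_e\psi^\circ\leq2\varphi_e$ for all $e$.
\item The solution $(\hat\eta,\hat v)$ of~\eqref{e-erg} with $\hP$ in place of $P$ satisfies $|\hat\eta-\eta^\star|\leq6\theta$ and $|\hat v-v^\star|\leq12\theta\varphi$.
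\item Whenever $\|v-\hat v\|_\infty\leq\theta$, the policies greedy for $r+\hP v$ are $16\theta$-optimal in the original game.
\end{enumerate}
If $J=S\setminus\{c\}$, they hold surely, for any $N$.
\end{theorem}

\begin{proof}
Let $\psi=\fu(\varphi)$, at scale $t$. This vector is not random. Lemma~\ref{l-time} with $y=\varphi$, together with~\eqref{e-phi} and~\eqref{e-ff}, gives 1) except with probability $9|E|\exp(-L)$. By Lemma~\ref{l-comp}, $(\hat\eta,\hat v)$ is then well defined, $|\hat\eta|\leq1/2$ and $|\hat v|\leq2\varphi$.

From now on $f_{\pm\theta}$ has scale $2t$. We want to apply Lemma~\ref{l-row} to $\hat v$, which depends on the samples. Fix $i\in S$ and condition on the rows $\hP_e$ with $e\notin E_i$. We may suppose that these rows satisfy the Lyapunov inequalities for $\psi$, since the contrary event has been counted. Let $Y_i$ be the set of vectors $y$ with $y_c=0$ and $|y|\leq2\varphi$ such that, for some $\lambda\in[-1/2,1/2]$,
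\[
y_j+\lambda=\val_j(r+\hP y)\quad\text{for all }j\neq i .
\]
This set does not depend on the rows in $E_i$.

Put $\kappa=\theta/(2H)$. Take two such pairs $(y,\lambda)$ and $(y',\lambda')$ with $|y_i-y'_i|\leq\kappa$ and $|\lambda-\lambda'|\leq\kappa$. Let $j$ attain $\beta:=\max_j|y_j-y_j'|/\psi_j$. If $j=i$, then $\beta\leq\kappa$. If $j\neq i$, then $\beta\psi_j\leq\kappa+\beta(\psi_j-1)$, and again $\beta\leq\kappa$. Hence $\|y-y'\|_\infty\leq2H\kappa=\theta$.

The pair $(y_i,\lambda)$ lies in $[-2H,2H]\times[-1/2,1/2]$. This rectangle is covered by at most $27H^3/\theta^2$ squares of side $\kappa$. So $Y_i$ contains a $\theta$-net of at most this size. Apply Lemma~\ref{l-row} to each point of the net and each $e\in E_i$. Both sides of~\eqref{e-row} are $2$-Lipschitz in $y$. Therefore~\eqref{e-row} extends to all $y\in Y_i$, with the additive term $5\theta$ in place of $\theta$. Over all $i$, this fails with probability at most $243H^3\theta^{-2}|E|\exp(-L)$.

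Suppose that no failure occurs. Then $\hat v\in Y_i$ for all $i$. Put $u=f_\theta(\hat v)$ and $u'=f_{-\theta}(\hat v)$, so that $u\leq\hat v\leq u'$ and $u_c=u_c'=0$. Put also $z=r-\hat\eta\one+\hP\hat v$, so that $\val(z)=\hat v$. Since $|r_e-\hat\eta|\leq1$ and $g$ is $1$-Lipschitz, the case $(Q,Q')=(P,\hP)$ gives, for every $e$,
\begin{equation}\label{e-transfer}
\begin{aligned}
r_e-\hat\eta+P_eu&\leq f_\theta(z_e)+6\theta,\\
r_e-\hat\eta+P_eu'&\geq f_{-\theta}(z_e)-6\theta .
\end{aligned}
\end{equation}
As $\val$ commutes with $f_{\pm\theta}$, we obtain $T(u)\leq u+(\hat\eta+6\theta)\one$ and $T(u')\geq u'+(\hat\eta-6\theta)\one$. Lemma~\ref{l-comp}, applied to $P$ and $\varphi$, yields
\[
x(\hat\eta+6\theta)\leq u\leq\hat v\leq u'\leq x(\hat\eta-6\theta).
\]
The entry $c$ shows that $|\eta^\star-\hat\eta|\leq6\theta$. So $v^\star=x(\eta^\star)$ also lies between the two extreme vectors, which differ by at most $12\theta\varphi$. This proves 2).

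Let $\sigma$ be greedy for $r+\hP v$, and let $e=(i,\sigma(i),b)$. Then $z_e\leq\hat v_i+2\theta$, so $f_\theta(z_e)\leq u_i+4\theta$. By~\eqref{e-transfer},
\[
r_e+P_eu\leq u_i+\hat\eta+10\theta\leq u_i+\eta^\star+16\theta,
\]
which is~\eqref{e-cert}. For a greedy $\tau$ and $e=(i,a,\tau(i,a))$, we have $z_e\geq\hat v_i-2\theta$, and the same argument with $u'$ completes 3). When $\hP=P$, no application of Lemma~\ref{l-row} can fail.
\end{proof}

\section{Quantized value iteration for sparse stochastic games}\label{s-lift}

We need to solve two kinds of fixed point problems, one for hitting times and one for payments. Both involve an operator of the form
\begin{equation}\label{e-F}
F_i(x)=\min\{t_i,\ \Phi_i(\rho+Qx^\circ)\},\qquad i\in S .
\end{equation}
Here $t_i\in\R\cup\{+\infty\}$, $\rho\in\R^E$, and $\Phi_i(z)$ is either $\val_i(z)$ or $\max_{e\in E_i}z_e$. The stochastic matrix $Q$ is given explicitly and has at most $d$ nonzero entries per row. We are also given $x^0\in\R^n$, $\beta>0$ and a confidence parameter $L\geq1$.

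\begin{assumption}\label{a-ray}
There are vectors $x^\star$ and $\psi$, with $\one\leq\psi\leq2H\one$, such that $F(x^\star)=x^\star$, $x^\star-\beta\psi\leq x^0\leq x^\star$, and
\[
F(x^\star-s\psi)\geq x^\star-s\psi+s\one\quad\text{for }0\leq s\leq\beta .
\]
\end{assumption}

Algorithm~\ref{a-lift} knows neither $x^\star$ nor $\psi$. It rounds each term of $Q_e(x-x^0)^\circ$ on a randomly shifted grid, and it works only when a rounded term changes. The shifts are drawn once, so the rounded operator is monotone. It is therefore enough to control this operator on vectors fixed in advance, although the iterates depend on the shifts.

\begin{algorithm}[h]
\small
\caption{Quantized lifting: \texttt{Lift}$(F,x^0,\beta)$}\label{a-lift}
\begin{algorithmic}[1]
\State $\alpha=\beta/8$, $q=\alpha/\sqrt{dL}$, $x=x^0$
\State For $j\neq c$ with $Q_{ej}>0$, draw independent $\xi_{ej}$, uniform in $[0,1)$, and let $k_{ej}(y)=\lfloor Q_{ej}(y_j-x^0_j)/q+\xi_{ej}\rfloor$
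\State Let $\tilde Q_e(y)=Q_e(x^0)^\circ+q\sum_jk_{ej}(y)$
\State Let $\tilde F_i(y)=\min\{t_i,\Phi_i(\rho+\tilde Q(y))\}-\alpha$
\While{some $i$ satisfies $\tilde F_i(x)>x_i$}
\State $x_i\gets\tilde F_i(x)$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l-lift}
Under Assumption~\ref{a-ray}, with probability at least $1-10H|E|\exp(-L)$, Algorithm~\ref{a-lift} returns $x$ with $x^\star-\frac\beta2\psi\leq x\leq x^\star$, in time
\[
O\Big(\Big(|E|d+\sqrt{dL}\sum_{e\in E}(1+Q_e\psi^\circ)\Big)\log(2|E|)\Big).
\]
\end{lemma}

\begin{proof}
For $s\in\R$, the variable $\lfloor s+\xi_{ej}\rfloor$ has mean $s$ and ranges in an interval of length one. So for fixed $y$ and $e$, Hoeffding's inequality gives $|\tilde Q_e(y)-Q_ey^\circ|\leq\alpha$, except with probability $2\exp(-2L)$. Put
\[
y^k=x^\star-\beta\Big(1-\frac{k}{8H}\Big)\psi,\qquad 0\leq k\leq4H .
\]
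With the stated probability,
\begin{equation}\label{e-test}
F(y)-2\alpha\one\leq\tilde F(y)\leq F(y)
\end{equation}
and $|\tilde Q(y)-Qy^\circ|\leq\alpha\one$ hold for the $4H+1$ vectors $y=x^\star,y^0,\dots,y^{4H-1}$. Suppose that they do.

Since $\tilde F$ is monotone and $\tilde F(x^\star)\leq x^\star$, the inequality $x^0\leq x\leq x^\star$ is preserved by the loop. The counters $k_{ej}(x)$ start at $0$ and never decrease. The total number of unit increments in row $e$ is thus at most
\begin{equation}\label{e-incr}
\frac{\tilde Q_e(x^\star)-\tilde Q_e(x^0)}{q}\leq\sqrt{dL}\,(1+8Q_e\psi^\circ).
\end{equation}

For each $j$, keep in a heap the values $x_j^0+q(k_{ej}+1-\xi_{ej})/Q_{ej}$ at which the counters of column $j$ next increase. For each $i$, keep $\tilde F_i(x)$ in balanced trees of maxima and minima. Keep also a list of states to examine, initially $S$. When $x_j$ is raised, extract and renew the heap values that are at most $x_j$, one increment at a time. An increment in a row $e\in E_i$ updates $\tilde F_i(x)$ and puts $i$ in the list. Each increment and each examination costs $O(\log(2|E|))$, and there are at most $n$ more examinations than increments. With~\eqref{e-incr}, this proves termination and the time bound.

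At termination, $x\geq\tilde F(x)$ and $x\geq x^0\geq y^0$. If $x\geq y^k$ with $k<4H$, then~\eqref{e-test} and Assumption~\ref{a-ray} give
\[
x\geq\tilde F(y^k)\geq y^k+\Big(\frac\beta2-2\alpha\Big)\one=y^k+\frac\beta4\one\geq y^{k+1}.
\]
By induction, $x\geq y^{4H}=x^\star-\frac\beta2\psi$.
\end{proof}

\section{Sketched deflated value iteration for ergodic problems}\label{s-erg}

In this section we use the parameters
\begin{equation}\label{e-par}
\begin{gathered}
\theta=\epsilon/16,\qquad p=\lceil\log_{4/3}(16nH^2/\theta)\rceil,\\
L=\ln\big(300\,p^2H^3|E|/(\theta^2\delta)\big).
\end{gathered}
\end{equation}
As $R=1/2$, we have $\theta^{-2}=1024R^2/\epsilon^2$. Every sketch and every call of \texttt{Lift} uses fresh randomness. The preceding results are applied conditionally on the past.

\subsection{Computing the set of slow states}

We look for $J$ and $t$ satisfying~\eqref{e-cover}, with $|J|$ and $t/\theta^2$ both small. Before $J$ is complete, the hitting times of a sketch may be far from $\varphi$, or even infinite. We therefore cap them outside $J$. Given $J$ and $t\geq1$, set $t_i=+\infty$ for $i\in J\cup\{c\}$ and $t_i=t$ otherwise, and define
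\[
K^Q_i(x):=\min\Big\{t_i,\ \max_{e\in E_i}(1+Q_ex^\circ)\Big\}.
\]
This operator has the form~\eqref{e-F}.

\begin{lemma}\label{l-round}
Let $M$ be the largest of $t$ and the $\varphi_j$ with $j\notin J\cup\{c\}$. Let $\hP$ be a $(J,N)$-sketch with $N=\lceil512tL\rceil$, and put $d=|J|+N+1$. With probability at least $1-19H|E|\exp(-L)$, the call \textup{\texttt{Lift}}$(K^{\hP},0,1)$ takes time $\tO(|E|(d+\bar H\sqrt d))$ and returns $x$ such that
\[
\frac{t}{3M}\varphi\leq x\leq2\varphi .
\]
\end{lemma}

\begin{proof}
By~\eqref{e-phi}, $K^P(\varphi)\leq\varphi$. With $s=t/M\leq1$, we also have
\[
K_i^P(s\varphi)=\min\{t_i,1+s(\varphi_i-1)\}\geq s\varphi_i .
\]
By Tarski's theorem, $K^P$ has a fixed point $y$ with $(t/M)\varphi\leq y\leq\varphi$. It does not depend on the sketch, and $y_j\leq t$ for $j\notin J\cup\{c\}$. Suppose that the conclusion of Lemma~\ref{l-time} holds for $y$. Since $\fl(t)\leq t\leq\fu(t)$, and since $\fl$ and $\fu$ commute with minima and maxima,
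\[
K^{\hP}(\fu(y))\leq\fu(y),\qquad K^{\hP}(\fl(y))\geq\fl(y).
\]
So $K^{\hP}$ has a fixed point $z$ with $\frac23y\leq z\leq\fu(y)\leq2\varphi$. It satisfies $z\geq\one$ and
\[
1+\hP_ez^\circ\leq\fu(1+P_ey^\circ)\leq2\varphi_e .
\]
As $t\geq1$, we have $K^{\hP}((1-s)z)\geq(1-s)z+s\one$ for all $s\in[0,1]$. Thus Assumption~\ref{a-ray} holds with $x^\star=\psi=z$, $x^0=0$ and $\beta=1$. Lemma~\ref{l-lift} gives $z/2\leq x\leq z$ and the time bound.
\end{proof}

\begin{algorithm}[h]
\small
\caption{Search for the slow states: \texttt{SlowStates}}\label{a-slow}
\begin{algorithmic}[1]
\For{$t=1,2,4,\dots$}
\State \textbf{if} $t/\theta^2\geq n$ \textbf{then return} $(S\setminus\{c\},t)$
\State $J=\emptyset$
\For{$\lceil\log_2H\rceil$ rounds, as long as $|J|\leq t/\theta^2$}
\State Draw a $(J,\lceil512tL\rceil)$-sketch $\hP$
\State $x=\texttt{Lift}(K^{\hP},0,1)$
\State $J\gets J\cup\{j\neq c\mid x_j\geq t/6\}$
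\EndFor
\State \textbf{if} $|J|\leq t/\theta^2$ \textbf{then return} $(J,t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-slow}
With probability at least $1-19p^2H|E|\exp(-L)$, Algorithm~\ref{a-slow} makes $\tO(|E|D)$ queries, takes time $\tO(|E|(D+\bar H\sqrt D))$, and returns $(J,t)$ satisfying~\eqref{e-cover} and
\[
|J|\leq\min(n,t/\theta^2)=O(D).
\]
\end{theorem}

\begin{proof}
There are at most $p^2$ rounds. Suppose that the conclusion of Lemma~\ref{l-round} holds in each. A round then adds every state $j\notin J\cup\{c\}$ with $\varphi_j\geq M/2$, so it replaces $M$ by at most $\max(t,M/2)$. After $\lceil\log_2H\rceil$ rounds we have $M=t$. Hence the returned pair satisfies~\eqref{e-cover}; this is trivial when $J=S\setminus\{c\}$. In both cases $|J|\leq\min(n,t/\theta^2)$.

Let $k$ attain the minimum in~\eqref{e-D}. If $k=n$, then $\min(n,t/\theta^2)\leq D$. Otherwise, let $t^\star$ be the least power of two larger than $\max(12\varphi_{(k+1)},k\theta^2)$. Every state added to $J$ satisfies $\varphi_j\geq x_j/2\geq t/12$. For $t=t^\star$ there are at most $k\leq t/\theta^2$ such states. So the algorithm stops with $t\leq t^\star$, and
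\[
t/\theta^2\leq24\varphi_{(k+1)}/\theta^2+2k=O(D).
\]
Finally, a sketch is drawn only when $|J|\leq t/\theta^2<n$. So $d=O(LD)$ in every round, which gives the query and time bounds.
\end{proof}

\subsection{Solving the ergodic problem}

Given a sketch $\hP$, put $F^\lambda(x):=\val(r-\lambda\one+\hP x^\circ)$. Algorithm~\ref{a-main} searches for the $\lambda$ at which the entry $c$ of the fixed point of $F^\lambda$ vanishes.

\begin{algorithm}[h]
\small
\caption{Sketched deflated value iteration}\label{a-main}
\begin{algorithmic}[1]
\State $(J,t)=\texttt{SlowStates}$
\State $N=0$ if $J=S\setminus\{c\}$, and $N=\lceil64tL/\theta^2\rceil$ otherwise
\State Draw a $(J,N)$-sketch $\hP$
\State $\lambda=1/2$, $\Delta=4H$, $x=-2H\one$
\While{$\Delta>\theta/(4H)$}
\State $x'=x$
\For{$k=1,\dots,\lceil\log_2(12H)\rceil$}
\State $x'\gets\texttt{Lift}(F^{\lambda-\Delta/2},x',3\Delta/2^k)$
\EndFor
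\State \textbf{if} $x'_c<0$ \textbf{then} $\lambda\gets\lambda-\Delta/4$
\State $x\gets\texttt{Lift}(F^\lambda,x,3\Delta/2)$, then $\Delta\gets3\Delta/4$
\EndWhile
\State \Return $\eta=\lambda$, $v=x^\circ$, and $\sigma,\tau$ greedy for $r+\hP v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-main}
With probability at least $1-\delta$, Algorithm~\ref{a-main} returns $\epsilon$-optimal policies of both players and a pair $(\eta,v)$ with
\begin{equation}\label{e-out}
|\eta-\eta^\star|\leq\epsilon,\qquad|v-v^\star|\leq\epsilon\varphi\leq\epsilon H\one ,
\end{equation}
after $\tO(|E|D)$ queries and in time
\[
\tO\big(|E|(D+\bar H\sqrt D)\big).
\]
\end{theorem}

\begin{proof}
The while loop calls \texttt{Lift} at most $p^2$ times. We check below that each call satisfies Assumption~\ref{a-ray} if all earlier steps succeeded. By Theorems~\ref{t-sketch} and~\ref{t-slow} and Lemma~\ref{l-lift}, some step fails with probability at most
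\[
(29p^2H+252H^3\theta^{-2})|E|\exp(-L)\leq\delta .
\]
Suppose that none fails. Let $\psi\leq2H\one$ be the vector of Theorem~\ref{t-sketch}, and let $\hat x(\lambda)$ be the fixed point of $F^\lambda$. By Lemma~\ref{l-comp}, item 1), the displayed inequality of Assumption~\ref{a-ray} holds for $F^\lambda$, $\hat x(\lambda)$ and all $s\geq0$. We show that the loop preserves
\begin{equation}\label{e-inv}
\lambda-\Delta\leq\hat\eta\leq\lambda,\qquad0\leq\hat x(\lambda)-x\leq\Delta\psi .
\end{equation}
This holds initially by Lemma~\ref{l-comp}, item 4).

Put $\lambda'=\lambda-\Delta/2$. By Lemma~\ref{l-comp}, item 3), we have $0\leq\hat x(\lambda')-x\leq\frac32\Delta\psi$. Each inner call halves this bound, so in the end $0\leq\hat x(\lambda')-x'\leq\frac\Delta4\one$. If $x'_c\geq0$, then $\hat x_c(\lambda')\geq0$, so $\hat\eta\geq\lambda'$. If $x_c'<0$, then $\hat x_c(\lambda'+\Delta/4)\leq\hat x_c(\lambda')-\Delta/4<0$, so $\hat\eta\leq\lambda-\Delta/4$. In both cases the first part of~\eqref{e-inv} holds after the update. For the new $\lambda$ and the old $\Delta$, we have $0\leq\hat x(\lambda)-x\leq\frac54\Delta\psi$. The last call then restores the second part.

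On exit, $|\eta-\hat\eta|\leq\theta$ and $0\leq\hat v-x\leq2\Delta\psi\leq\theta\one$. As $\hat v_c=0$, we get $\|v-\hat v\|_\infty\leq\theta$. Theorem~\ref{t-sketch} shows that $|\eta-\eta^\star|\leq7\theta$, that $|v-v^\star|\leq13\theta\varphi$, and that the policies are $16\theta$-optimal. Recall that $16\theta=\epsilon$.

By Theorem~\ref{t-slow}, the last sketch has $d=|J|+N+1=O(LD)$. The loop makes no queries. Since $\sum_e(1+\hP_e\psi^\circ)\leq2|E|\bar H$, each of its calls takes time $\tO(|E|(d+\bar H\sqrt d))$.
\end{proof}

\begin{corollary}\label{c-one}
The output of Theorem~\ref{t-main} can be obtained, with probability at least $1-\delta$, by entry queries alone in time
\[
\tO\big(|E|(n+\bar H\sqrt n)\big),
\]
or by $\tO(|E|HR^2/\epsilon^2)$ sample queries alone in time
\[
\tO\big(|E|(HR^2/\epsilon^2+\bar H\sqrt HR/\epsilon)\big).
\]
\end{corollary}

\begin{proof}
Replace the first line of Algorithm~\ref{a-main} by $(J,t)=(S\setminus\{c\},1)$, or by $(J,t)=(\emptyset,H)$. Both pairs satisfy~\eqref{e-cover}. The preceding proof applies with $d=n$, or with $d=O(HL/\theta^2)$.
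\end{proof}

\begin{remark}
The first variant calls \texttt{Lift} only $O(p\log(2H))$ times, and $L=\ln(10p^2H|E|/\delta)$ suffices for it. Its time is then linear in $\log(R/\epsilon)$ up to doubly logarithmic factors, as in~\cite[Thm.~7]{agqs}.
\end{remark}

\begin{corollary}\label{c-avg}
If $\bar H\leq\mu$ and $\frac1n\sum_i\varphi_i\leq\mu$, the time in Theorem~\ref{t-main} is $\tO(|E|(\sqrt{n\mu}\,R/\epsilon+\mu^2))$.
\end{corollary}

\begin{proof}
We have $\varphi_{(k+1)}\leq n\mu/(k+1)$. Taking $k=\min(n,\lfloor\sqrt{n\mu}R/\epsilon\rfloor)$ gives $D\leq2\sqrt{n\mu}R/\epsilon$. Moreover, $\bar H\sqrt D\leq D+\mu^2$.
\end{proof}

\section{Optimality of the number of queries}\label{s-lower}

In this section $R=1$, and only MAX has choices. We hide a majority problem in transitions that are rare, and so hard to sample, and scattered, and so hard to find by reading. We say that a randomized adaptive algorithm \emph{solves} a family of games if, on each of them, it returns $\eta$ with $|\eta-\eta^\star|\leq\epsilon$ with probability at least $2/3$.

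Fix positive integers $w,\ell,m$ and a real $t\geq1$. Put $s=64w^2$, and let $n\geq2s\ell+1$. The states are $c$, the triples $(\beta,z,\chi)\in[s]\times[\ell]\times\{-1,1\}$, and padding states, which have reward $0$ and lead to $c$. The state $(\beta,z,\chi)$ has reward $\chi$. It leads to $c$ with probability $1/t$, and to itself otherwise. We call $\beta$ its \emph{block}.

In $c$ there are $m$ actions, all with reward $0$. Action $b$ is specified by a position $z_{b\beta}\in[\ell]$ and a sign $\chi_{b\beta}$ for each block. It leads to each state $(\beta,z_{b\beta},\chi_{b\beta})$ with probability $1/(st)$, and to $c$ otherwise.

Call this family $\mathcal F(w,\ell,t)$. In it, $|E|=m+n-1$, the $2s\ell$ triples have hitting time $t$, and the other states have hitting time at most $2$. Under action $b$, a cycle from $c$ to $c$ has expected length $2$ and expected reward $\frac1s\sum_\beta\chi_{b\beta}$. Hence
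\begin{equation}\label{e-hard}
\eta^\star=\max_b\frac1{2s}\sum_{\beta}\chi_{b\beta},\qquad\bar H\leq2+\frac{2s\ell t}{|E|}.
\end{equation}

\begin{lemma}\label{l-lower}
Let $\epsilon\leq1/(256w)$. If an algorithm solves $\mathcal F(w,\ell,t)$, then on some member of this family its numbers $N_{\rm s}$ of sample queries and $N_{\rm e}$ of entry queries satisfy
\[
\E\big[N_{\rm s}/t+4N_{\rm e}/\ell\big]\geq ms/20 .
\]
\end{lemma}

\begin{proof}
Under $\Prob_0$, draw all positions uniformly, and draw each vector $(\chi_{b\beta})_\beta$ uniformly among those with $s/2$ positive signs, all independently. Define $\Prob_b$ in the same way, except that action $b$ has $s/2+w$ positive signs. By~\eqref{e-hard}, $\eta^\star=0$ under $\Prob_0$, and $\eta^\star=1/(64w)>2\epsilon$ under $\Prob_b$. So the event $\mathcal A$ that the algorithm returns $\eta\leq\epsilon$ satisfies $\Prob_0(\mathcal A)\geq2/3$ and $\Prob_b(\mathcal A)\leq1/3$.

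Say that $(b,\beta)$ is \emph{discovered} when a sample of action $b$ first falls in block $\beta$, or when an entry of action $b$ at a state $(\beta,z_{b\beta},\pm1)$ is first read, whichever comes earlier. Before that, no answer involves $\chi_{b\beta}$. Let $X_b$ be the number of blocks discovered for $b$.

Fix $b$. Its signs are exchangeable and independent of the positions. We may therefore shuffle them into a sequence $Z_1,\dots,Z_s$ and give $Z_j$ to the $j$th block discovered. All the other randomness is independent of $Z$ and has the same law under $\Prob_0$ and $\Prob_b$. The event $\mathcal A\cap\{X_b\leq s/4\}$ depends on $Z$ only through $Z_1,\dots,Z_{s/4}$.

Given $j<s/4$ signs, the next one is positive with a probability $\pi\in[1/3,2/3]$ under $\Prob_0$, and with probability $\pi+w/(s-j)$ under $\Prob_b$. The relative entropy of the second law with respect to the first is at most
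\[
\frac{w^2}{(s-j)^2\pi(1-\pi)}\leq\frac{8w^2}{s^2}.
\]
By the chain rule, the relative entropy for the first $s/4$ signs is at most $2w^2/s=1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. Thus
\[
\tfrac23\leq\Prob_0(\mathcal A)\leq\Prob_0(X_b>s/4)+\tfrac13+\tfrac18 ,
\]
and so $\E_0[X_b]\geq s/20$.

It remains to bound the rate of discoveries. A sample query makes one with conditional probability at most $1/t$. Given the past answers, the position of an undiscovered pair $(b,\beta)$ is uniform among those not yet tried. So an entry query preceded by fewer than $\ell/2$ entry queries on the same pair makes a discovery with conditional probability at most $2/\ell$. At most $2N_{\rm e}/\ell$ pairs receive $\ell/2$ entry queries or more. Therefore
\[
ms/20\leq\sum_b\E_0[X_b]\leq\E_0[N_{\rm s}/t+4N_{\rm e}/\ell].\qedhere
\]
\end{proof}

\begin{theorem}\label{t-lower}
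Let $n\geq256$, $|E|\geq2n$ and $\epsilon\leq1/256$. Let $h_1\geq\dots\geq h_n\geq2$ be arbitrary, put $h_{n+1}=0$, and let
\[
D(h)=\min_{0\leq k\leq n}(k+h_{k+1}/\epsilon^2).
\]
Consider the MDPs with these values of $n$ and $|E|$, with $R=1$, and with $\varphi_{(j)}\leq h_j$ for all $j$. Every algorithm that solves them makes $\Omega(|E|D(h))$ queries in expectation on one of them.
\end{theorem}

\begin{proof}
We have $256\leq D(h)\leq n$. Put $k=\lceil D(h)/2\rceil$, so that $128\leq k\leq n-1$. From $D(h)\leq k-1+h_k/\epsilon^2$ we get $h_k/\epsilon^2\geq D(h)/2$. Take $t=h_k$, $m=|E|-n+1\geq|E|/2$, and
\[
w=\Big\lfloor\min\Big(\sqrt{\frac k{128}},\frac1{256\epsilon}\Big)\Big\rfloor,\qquad\ell=\Big\lfloor\frac k{2s}\Big\rfloor .
\]
Then $w\geq1$ and $\min(k/8,2^{-12}\epsilon^{-2})\leq s\leq k/2$, so $k/4\leq s\ell\leq k/2$. As $2s\ell\leq k$, the members of $\mathcal F(w,\ell,t)$ satisfy $\varphi_{(j)}\leq h_j$. Both $st$ and $s\ell$ are $\Omega(D(h))$. Lemma~\ref{l-lower} gives
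\[
\E[N_{\rm s}+N_{\rm e}]\geq\frac{m}{20}\min(st,s\ell/4)=\Omega(|E|D(h)).\qedhere
\]
\end{proof}

Every game with $\varphi_{(j)}\leq h_j$ has $D\leq D(h)$. So, by Theorem~\ref{t-main} with $H=\lceil h_1\rceil$, the query complexity of this class is $\tilde\Theta(|E|D(h))$, for one player and for two.

\section{Comparison with alternative approaches}\label{s-ex}

\subsection{An example where neither sampling nor reading suffices}

\begin{corollary}\label{c-sep}
Let $R=1$, $\epsilon=1/256$, $n\geq256$ and $|E|\geq2n$. Consider the games with $\bar H\leq3$ and $\varphi_{(j)}\leq2n/j$ for all $j$. The optimal time to solve them is $\tilde\Theta(|E|\sqrt n)$. Every algorithm that solves them by sample queries alone, or by entry queries alone, needs $\Omega(|E|n)$ queries.
\end{corollary}

\begin{proof}
For $h_j=2n/j$ we have $D(h)=\Theta(\sqrt n)$, and Theorem~\ref{t-main} gives the upper bound. The family used in Theorem~\ref{t-lower} satisfies $2s\ell t\leq2n$. By~\eqref{e-hard} it has $\bar H\leq3$, which gives the lower bound.

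Now take $w=1$, so that $s=64$. For sample queries, apply Lemma~\ref{l-lower} with $\ell=1$ and $t=n/64$. For entry queries, apply it with $t=2$ and $\ell=\lfloor(n-1)/128\rfloor$. In both cases $2s\ell t\leq2n$, so the family lies in the class.
\end{proof}

\subsection{A dense example with uneven holding times}

Let $c=n\geq2$, and let all states have the same number of action pairs. For $e\in E_j$, let the play stay in $j$ with probability $1-j/n$, and otherwise jump according to a law $\nu_e$. The laws $\nu_e$ may depend arbitrarily on the actions of both players, provided that $\nu_{ec}\geq1/2$ and $\nu_{ek}\leq1/n$ for $k\neq c$. All entries of $P$ may be positive.

Put $C=2(1+\ln n)$ and $\psi_j=n/j+C$. Then $\nu_e\psi^\circ\leq\sum_k1/k+C/2\leq C$, so $\psi$ is a Lyapunov vector. Every Lyapunov vector dominates $\varphi$~\cite[Rem.~2]{agqs}. Corollary~\ref{c-avg} therefore applies with $\mu=O(\log n)$, and the game is solved in time $\tO(|E|\sqrt nR/\epsilon)$. On the other hand $\varphi_1\geq n$, so~\eqref{e-old1} and~\eqref{e-old2} are at least $|E|n^5$.

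The bias span does not help here. Let the reward be $1$ in state $1$, and let it lie in $[-1,0]$ elsewhere. The vector $u=(2n/3,0,\dots,0)$ satisfies $T(u)\leq u+\frac23\one$, so $\eta^\star\leq2/3$. Equation~\eqref{e-erg} in state $1$ gives, for some $e\in E_1$,
\[
v_1^\star-\nu_ev^\star=n(1-\eta^\star)\geq n/3 .
\]
Even with one player, the span bounds of~\cite{zc24,zc26a,clz} are thus at least of order $|E|n/\epsilon^2$, which is no smaller than the input.

\end{document}
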